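\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Stochastic Contraction in Unbounded Riemannian Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic contraction theorems bound the distance between noisy
trajectories of a system whose noise-free dynamics is contracting. For
state-dependent metrics, the usual theorems require bounds on the metric and
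on its first two derivatives, and their rate deteriorates as the noise grows.
Pham and Slotine stated a theorem without these restrictions, which we show
to be false. We prove a replacement that needs a uniform lower bound on the
metric, but no upper bound on it or on its derivatives. The coefficients are
assumed to be $C^1$ and globally Lipschitz in the state. The noise and its
It\^o--Stratonovich correction, which vanishes for additive noise, are
assumed to be bounded in the metric. The Euclidean distance then has a mean
square bound and Gaussian tails at all times, with the full contraction rate,
at every noise intensity. For additive noise in dimension at least three, the
noise term of the mean square bound is optimal up to a universal factor. For
the Riemannian distance we prove a time-averaged bound from almost every
initial state, whose constant is attained, and we show that the average
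cannot be removed.
\end{abstract}

\section{Introduction}

A nonlinear system is contracting if its flow shrinks infinitesimal
displacements exponentially in some Riemannian metric $\M$~\cite{LS98}. The
stochastic theory asks how far apart its trajectories can drift when they are
driven by distinct noises. For \emph{state-independent} metrics the answer is
well understood: a sharp mean square bound was proved in~\cite{PTS09}, and
Gaussian concentration in~\cite{JLC24,LMYC26}.

For \emph{state-dependent} metrics, the mean square bounds
of~\cite{DCH15,TC21,TCS21} apply It\^o's formula to a function built from
$\M$. They need uniform bounds on $\M$ and on its first two derivatives. They
also grow with the condition number of $\M$, and cease to apply once the
noise uses up the contraction rate. The recent differential criteria
of~\cite{KLS26,Wu26} address other questions, namely contraction under a
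common noise and contraction of probability laws.

Pham and Slotine~\cite[Theorem~2]{PS13} proposed a theorem free of these
restrictions. Consider an It\^o equation in $\R^n$ with Lipschitz
coefficients, whose drift contracts with rate $\lambda$ in a metric
$\M\succeq\beta\I$, and whose noise satisfies
$\tr(\sigma^\top\M\sigma)\le C$. For independently driven trajectories $a,a'$
starting from $\xi,\xi'$, that theorem asserts a bound on the Riemannian
distance, and as a consequence
\begin{equation}\label{eq:PS}
\E\|a(T)-a'(T)\|^2\le \frac{C}{\beta\lambda}
+\frac{e^{-2\lambda T}}{\beta}\,\E\, d^2_{\M(0)}(\xi,\xi').
\end{equation}
However, Proposition~2 of~\cite{PS13} measures a randomly perturbed curve
with the metric of the unperturbed one, and \eqref{eq:PS} does not hold in
general. Its left-hand side can be unbounded in $T$ (Example~1), and the
inequality fails even for additive noise (Example~2).

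We determine what these hypotheses do imply. Suppose that the noise is
additive, that the drift is $K$-Lipschitz, and that
$\sigma^\top\M\sigma\preceq c\I$, which holds with $c=C$.
Theorem~\ref{th:main} then gives
\begin{equation}\label{eq:intro}
\big(\E\|a(T)-a'(T)\|^2\big)^{1/2}\le
8\sqrt{\frac{nc\,(\lambda+K)}{\beta\lambda^2}}
+\frac{e^{-\lambda T}}{\sqrt\beta}\big(\E\, d^2_{\M(0)}(\xi,\xi')\big)^{1/2}.
\end{equation}
The metric may be unbounded in both state and time, the noise may be
degenerate, and no condition number appears. For $n\ge3$ the first term is
optimal up to a universal factor. The theorem also gives Gaussian tails, and
it covers multiplicative noise whose It\^o--Stratonovich correction is
bounded in $\M$. Theorem~\ref{th:riem} bounds the time average of the
Riemannian distance itself, from almost every initial state. To our
knowledge, these are the first bounds for general state-dependent metrics
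that involve no upper bound on the metric.

The proofs differentiate the distance only once. The law of the process is
transported by a velocity field, whose deviation from the contracting field
is controlled by the production of entropy. This use of entropy and of
Lipschitz weights comes from the heat kernel estimates of Nash and
Davies~\cite{Nash58,Dav87} (see~\cite{LP17} for degenerate equations). To
handle unbounded metrics, we regularize $\M$ and add a matching amount of
noise. The regularized metric may still be exponentially ill-conditioned in
the distant past, but the entropy sees only the logarithm of its condition
number.

Section~\ref{sec:prelim} contains the metric and entropy estimates.
Section~\ref{sec:main} proves the two theorems and examines their optimality
through remarks and examples. Section~\ref{sec:concl} concludes.

\section{Metrics, noise and entropy}\label{sec:prelim}

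We compare the It\^o equation in $\R^n$
\begin{equation}\label{eq:sde}
da=b(a,t)\,dt+\sigma(a,t)\,dW
\end{equation}
with a noise-free system $\dot x=f(x,t)$. The setting of~\cite{PS13} is
$b=f$; allowing $b\ne f$ also covers Stratonovich equations. Initial
conditions are always independent of the Wiener processes. We write $D$ for
the Jacobian with respect to the state, $\|v\|_\M^2=v^\top\M v$,
$d_{\M(t)}$ for the distance of the metric $\M(\cdot,t)$, and
$[\cdot]^+=\max(0,\cdot)$.

\emph{Regularity:} Throughout, $f,b,\sigma$ and their Jacobians are
continuous on $\R^n\times[0,\infty)$, and $\M$ is $C^1$.

\emph{Lipschitz condition:} Throughout, $\|Df\|\le K$ and $\|Db\|\le K$ in
operator norm, and
$\|\sigma(a,t)-\sigma(a',t)\|_F\le L\|a-a'\|$ in Frobenius norm.

With $\sigma_i$ the columns of $\sigma$, define
\begin{equation}\label{eq:gl}
g=\tfrac12\sum_i (D\sigma_i)\sigma_i,\qquad
\delta=(\dv\sigma_i)_i,\qquad
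\ell=-\dv b+\tfrac12\sum_i\tr\big((D\sigma_i)^2\big).
\end{equation}
Here $g$ is the It\^o--Stratonovich correction, and $\ell$ is the mean rate
at which the stochastic flow contracts volume. Since
$\sum_i\|D\sigma_i\|_F^2\le nL^2$,
\begin{equation}\label{eq:lbound}
\|\delta\|\le nL,\qquad \ell\le n(K+L^2/2).
\end{equation}
The hypotheses are the following, uniformly in state and time, with
$\lambda,\beta,c>0$ and $\gamma\ge0$.
\begin{description}
\item[(H1)] $\M\succeq\beta\I$ and
$\dot\M+\M\J+\J^\top\M\preceq-2\lambda\M$, where $\J=Df$ and
$\dot\M=\partial_t\M+(f\cdot\nabla)\M$;
\item[(H2)] $\sigma^\top\M\sigma\preceq c\I$;
\item[(H3)] $\|b-g-f\|_\M\le\gamma$.
\end{description}
Under (H1), the flow of $f$ over a time $s$ multiplies the length of every
curve by at most $e^{-\lambda s}$. The same is therefore true of
distances~\cite{LS98}.

The first proposition replaces $\M$ by a metric that is bounded at each time
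and leaves room for additional noise. It relies on the linearity of the
contraction condition in $\M^{-1}$, familiar from control contraction
metrics~\cite{MS17}.

\begin{prop}\label{pr:metric}
Assume (H1)--(H3). Let $x(t)$ be a noise-free trajectory, let
$0<\eps\le1/2$, and let $\eta(t)>0$ be smooth with
$\dot\eta\ge2(K+\lambda)\eta$. Set $\nu=2\eps\lambda$ and
\begin{gather*}
\M_\eta=(\M^{-1}+\eta\I)^{-1},\qquad
\Sigma=\big[\,\sigma\ \ \sqrt{c\eta}\,\I\,\big],\\
r(y,t)=d_{\M_\eta(t)}(y,x(t)),\qquad
V=\frac{4(1-\eps)\lambda}{c}\big([r-\gamma/\lambda]^+\big)^2 .
\end{gather*}
Then $\M_\eta\preceq\M$ and
\begin{equation}\label{eq:sandwich}
(\beta^{-1}+\eta)^{-1}\I\preceq\M_\eta\preceq\eta^{-1}\I .
\end{equation}
Moreover, $V$ is locally Lipschitz in $(y,t)$ and, almost everywhere,
\begin{equation}\label{eq:HJ}
\partial_tV+(b-g)\cdot\nabla V+\tfrac18\|\Sigma^\top\nabla V\|^2\le-\nu V.
\end{equation}
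\end{prop}

\paragraph*{Proof}
The bounds on $\M_\eta$ are immediate. With $\bP=\M^{-1}$, the contraction
condition reads $-\dot\bP+\J\bP+\bP\J^\top\preceq-2\lambda\bP$. The matrix
$\eta\I$ satisfies the same inequality, because
$-\dot\eta+2K\eta\le-2\lambda\eta$. Adding the two shows that $f$ contracts
with rate $\lambda$ in $\M_\eta$. Also, (H2) is equivalent to
$\sigma\sigma^\top\preceq c\bP$, so that
$\Sigma\Sigma^\top\preceq c\M_\eta^{-1}$.

By \eqref{eq:sandwich}, on a bounded time interval, nearly minimizing curves
between points of a compact set stay in a larger compact set. There $\M_\eta$
is Lipschitz in $t$. Hence $r$ is locally Lipschitz. At a point where $r$ is
differentiable, the triangle inequality and the contraction of distances give
respectively
\[
\nabla r^\top\M_\eta^{-1}\nabla r\le1,\qquad
\partial_tr+f\cdot\nabla r\le-\lambda r .
\]
Using (H3) and $\M_\eta\preceq\M$, we deduce
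\[
\|\Sigma^\top\nabla r\|^2\le c,\qquad
\partial_tr+(b-g)\cdot\nabla r\le-\lambda(r-\gamma/\lambda).
\]
Thus $\|\Sigma^\top\nabla V\|^2\le16(1-\eps)\lambda V$ and
$\partial_tV+(b-g)\cdot\nabla V\le-2\lambda V$, which gives \eqref{eq:HJ}.
$\Box$

\medskip
The additional columns of $\Sigma$ do not depend on the state, so they
contribute nothing to the quantities \eqref{eq:gl}.

The second proposition compares the growth of $V$ with that of the entropy
$H(q)=-\int q\log q$. Identity \eqref{eq:dH} is a form of de Bruijn's
identity~\cite{Stam59}; its stationary version with $w=0$ appears
in~\cite{BBP22}. We write $C_b^\infty$ for the smooth functions that are
bounded together with all their derivatives.

\begin{prop}\label{pr:entropy}
Let $b,\Sigma,w$ be any coefficients in $C_b^\infty(\R^n\times[0,T])$, with
$\Sigma\Sigma^\top$ uniformly positive definite. Define $g,\delta,\ell$ from
$(b,\Sigma)$ by \eqref{eq:gl}. Let $q_t$ be the density of the solution of
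\[
dy=(b+\Sigma w)\,dt+\Sigma\,dW,
\]
where $q_0$ is a Schwartz function and
$\log q_0\ge-\mathrm{const}\,(1+\|y\|^2)$. Put $j_i=\dv(q\Sigma_i)/q$, and
let $\langle\cdot\rangle$ denote integration against $q_t$. Then
\begin{equation}\label{eq:dH}
\frac{d}{dt}H(q_t)=-\langle\ell\rangle+\tfrac12\langle\|j\|^2\rangle
-\langle w\cdot(j-\delta)\rangle .
\end{equation}
Suppose further that $V$ is locally Lipschitz and satisfies \eqref{eq:HJ}
with an error $\omega(y,t)$ added to the right-hand side, where
$V,\nabla V,\omega$ grow at most polynomially in $y$. Then
$\langle V\rangle$ is continuous in $t$ and, in the sense of distributions,
\begin{equation}\label{eq:dV}
\frac{d}{dt}\langle V\rangle\le-\nu\langle V\rangle
+\tfrac12\langle\|j-2w\|^2\rangle+\langle\omega\rangle .
\end{equation}
\end{prop}

\paragraph*{Proof}
The Fokker--Planck equation has $C_b^\infty$ coefficients. Differentiating
its Feynman--Kac representation shows that $q_t$ and $\partial_tq_t$ are
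Schwartz functions, uniformly in $t$. Jensen's inequality in the same
representation gives $\log q_t\ge-\mathrm{const}\,(1+\|y\|^2)$. Since $q>0$,
Taylor's formula bounds $\|\nabla q(y)\|^2/q(y)$ by a constant times the
supremum of $q+\|\nabla^2q\|$ on the unit ball around $y$. This ratio
therefore decays rapidly. These facts justify the differentiations and
integrations by parts below.

The divergence of the matrix $q\Sigma\Sigma^\top$ is $q(2g+\Sigma j)$. The
Fokker--Planck equation is thus the continuity equation
\[
\partial_tq+\dv(qv)=0,\qquad v=b-g+\Sigma(w-j/2).
\]
Since $\Sigma^\top\nabla\log q=j-\delta$, we obtain
\[
\frac{d}{dt}H(q_t)=-\int v\cdot\nabla q
=\langle\dv(b-g)\rangle-\langle(w-j/2)\cdot(j-\delta)\rangle .
\]
Now
$\dv g=\frac12\sum_i\big(\tr((D\Sigma_i)^2)+\Sigma_i\cdot\nabla\delta_i\big)$
and
$\langle\Sigma_i\cdot\nabla\delta_i\rangle=-\langle\delta_ij_i\rangle$.
Hence
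$\langle\dv(b-g)\rangle=-\langle\ell\rangle+\frac12\langle\delta\cdot j\rangle$,
and \eqref{eq:dH} follows.

Next, Young's inequality gives
$\nabla V\cdot\Sigma(w-j/2)\le\frac18\|\Sigma^\top\nabla V\|^2
+\frac12\|j-2w\|^2$, so that
\[
\partial_tV+v\cdot\nabla V\le-\nu V+\tfrac12\|j-2w\|^2+\omega
\quad\text{a.e.}
\]
For a smooth compactly supported $\chi(y)$,
\[
\frac{d}{dt}\langle\chi V\rangle
=\langle\chi(\partial_tV+v\cdot\nabla V)\rangle
+\langle V\,v\cdot\nabla\chi\rangle .
\]
Insert the preceding inequality and let $\chi\ge0$ increase to $1$ through
standard cutoffs. The last term tends to zero because $qv$ decays rapidly.
This proves \eqref{eq:dV}. $\Box$

\paragraph*{Remark 2.1 [Smoothing the coefficients]}
We shall use Proposition~\ref{pr:entropy} on $[0,T]$ for the auxiliary
equation
\begin{equation}\label{eq:aux}
dy=b(y,t)\,dt+\sigma(y,t)\,dW+\sqrt{c\eta(t)}\,dB,
\end{equation}
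where $B$ is an independent $n$-dimensional Wiener process and $y(0)$ has
moments of all orders. Multiply $b$ and $\sigma$ by a cutoff $\chi(y/k)$ and
mollify in $(y,t)$. This gives $b^k,\sigma^k\in C_b^\infty$ that converge to
$b,\sigma$ locally uniformly together with their Jacobians, and whose
Lipschitz and linear growth constants are bounded in $k$. By Gronwall's
lemma, the corresponding solutions $y^k$, with $y^k(0)=y(0)$, converge to $y$
in $L^2$ uniformly on $[0,T]$. Each of their moments is bounded in $k$.

We keep the function $V$ of Proposition~\ref{pr:metric} unchanged. By
\eqref{eq:sandwich}, $\nabla V$ grows at most linearly. For the smoothed
coefficients, \eqref{eq:HJ} and any upper bounds on $\ell$ and $\|\delta\|$
therefore hold up to an additive error $\omega_k\ge0$. This error tends to
zero locally uniformly and is bounded by a fixed polynomial. Consequently,
\begin{equation}\label{eq:err}
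\int_0^T\E\,\omega_k(y^k(t),t)^2\,dt\longrightarrow0\qquad(k\to\infty).
\end{equation}

\section{Continuous stochastic contraction}\label{sec:main}

We use two classical inequalities, for a positive Schwartz probability
density $q$ on $\R^n$. The Euclidean logarithmic Sobolev
inequality~\cite{Stam59,Gross75} states that, for every $\tau>0$,
\begin{equation}\label{eq:lsi}
-2H(q)+n\log(2\pi e^2\tau)\le\tau\int\frac{\|\nabla q\|^2}{q}.
\end{equation}
Gibbs' inequality, a consequence of Jensen's, states that for every
measurable $U\ge0$,
\begin{equation}\label{eq:gibbs}
H(q)\le\int Uq+\log\int e^{-U}.
\end{equation}

\begin{theorem}\label{th:main}
Assume the regularity and Lipschitz conditions, and (H1)--(H3). For $u\ge1$,
put
\[
N_u=n\Big(1+\frac{K+uL^2}{\lambda}\Big).
\]
Let $a$ solve \eqref{eq:sde}, and let $x$ be the noise-free trajectory with
$x(0)=a(0)$. Then, for every $T\ge0$,
\begin{equation}\label{eq:ms}
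\sqrt\beta\,\big(\E\|a(T)-x(T)\|^2\big)^{1/2}\le
\frac{2\gamma}{\lambda}+4\sqrt{\frac{cN_1}{\lambda}} .
\end{equation}
For every $T\ge0$, $u\ge1$ and $0<\eps\le1/4$, with probability at least
$1-2e^{-u}$,
\begin{equation}\label{eq:tail}
\sqrt\beta\,\|a(T)-x(T)\|\le(1+6\eps)\left(\frac\gamma\lambda
+\sqrt{\frac{cu}{\lambda}}+\sqrt{\frac{cN_u}{\eps\lambda}}\right).
\end{equation}
In particular, let $a,a'$ be two trajectories starting from $\xi,\xi'$ and
driven by Wiener processes that may or may not be independent. Then, for
every $T\ge0$,
\begin{equation}\label{eq:two}
\sqrt\beta\,\big(\E\|a(T)-a'(T)\|^2\big)^{1/2}\le
\frac{4\gamma}{\lambda}+8\sqrt{\frac{cN_1}{\lambda}}
+e^{-\lambda T}\big(\E\,d^2_{\M(0)}(\xi,\xi')\big)^{1/2}.
\end{equation}
\end{theorem}

\paragraph*{Proof}
By conditioning, it suffices to prove \eqref{eq:ms} and \eqref{eq:tail} for
deterministic $a(0)$. Fix $T>0$, $u$ and $\eps$, and set
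\[
\kappa=K+uL^2,\qquad
\eta(t)=\frac{\eps^2}{\beta}\,e^{-2(\kappa+\lambda)(T-t)},\qquad
s_0=\frac{c\,\eta(0)}{4(1-\eps)\lambda}.
\]
Take $\nu,r,V$ from Proposition~\ref{pr:metric}. Let $y$ solve \eqref{eq:aux}
with the same $W$ as $a$ and with $y(0)\sim\mathcal N(a(0),s_0\I)$.

\emph{Step 1: $y$ is close to $a$.}
Let $\Delta=y-a$ and $p=2u$. Since $K+(p-1)L^2/2\le\kappa$, It\^o's formula
gives
\[
\frac{d}{dt}\E\|\Delta\|^p\le p\kappa\,\E\|\Delta\|^p
+\frac p2(n+p-2)\,c\eta\,\E\|\Delta\|^{p-2}.
\]
By H\"older's inequality, $m=(\E\|\Delta\|^p)^{2/p}$ satisfies
$\dot m\le2\kappa m+(n+p-2)c\eta$. The same computation for a Wiener process
gives $m(0)\le(n+p-2)s_0$. The function $(n+p-2)c\eta/(2\lambda)$ solves the
corresponding differential equation, and $s_0\le c\eta(0)/(2\lambda)$. Hence
\begin{equation}\label{eq:close}
\beta\,\big(\E\|\Delta(T)\|^{2u}\big)^{1/u}\le
\frac{\eps^2c\,(n+2u-2)}{2\lambda}.
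\end{equation}

\emph{Step 2: change of measure.}
Let $G\ge0$ be bounded and measurable, with $\E\,G(y(T))=1$. Put
\[
\mathcal D=\E\,(G\log G)(y(T)),\qquad
R^2=\E\big[G(y(T))\,\|y(T)-x(T)\|^2\big].
\]
We claim that, whenever $\mathcal D<u$,
\begin{equation}\label{eq:claim}
(1-2\eps)\sqrt\beta\,R\le\frac\gamma\lambda+\sqrt{\frac{c\mathcal D}\lambda}
+\sqrt{\frac{3cN_u}{4\eps\lambda}} .
\end{equation}
By bounded almost sure approximation, we may assume that $G\in C_b^\infty$
and $\inf G>0$. Replace $y$ by the process $y^k$ of Remark~2.1, and
renormalize $G$. Then $\mathcal D$ and $R$ converge to their original values
as $k\to\infty$, so it suffices to prove \eqref{eq:claim} up to $o(1)$. We
omit the superscript $k$ until the end of Step~4.

Let $\mathbb Q=G(y(T))\Prob$ and $h(z,t)=\E[G(y(T))\mid y(t)=z]$. The
function $h$ belongs to $C_b^\infty$ and is bounded away from zero. We use
Doob's transform and its relative entropy, as in~\cite{Fol85}. By Girsanov's
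theorem, under $\mathbb Q$ the process $y$ has the additional drift
$\Sigma w$, where $w=\Sigma^\top\nabla\log h$. Its initial density is
$q_0=h(\cdot,0)\rho_0$, where $\rho_0$ is the Gaussian density of $y(0)$.
Thus Proposition~\ref{pr:entropy} applies. It\^o's formula for $\log h$ gives
\begin{equation}\label{eq:KL}
\mathcal D=\mathcal D_0+\tfrac12\int_0^T\langle\|w\|^2\rangle\,dt,\qquad
\mathcal D_0=\int q_0\log\frac{q_0}{\rho_0}\ge0 .
\end{equation}

\emph{Step 3: a free energy inequality.}
Put $\tau(t)=c\eta(t)/(2\nu)$ and
\[
F(t)=\langle V\rangle-2H(q_t)+n\log(2\pi e^2\tau(t)).
\]
Subtract twice \eqref{eq:dH} from \eqref{eq:dV}. The terms in $w\cdot j$
cancel, leaving
\[
\dot F\le-\nu\langle V\rangle-\tfrac12\langle\|j\|^2\rangle
+2\langle\ell\rangle+2\langle\|w\|^2\rangle-2\langle w\cdot\delta\rangle
+2n(\kappa+\lambda)+\langle\omega_k\rangle .
\]
The last $n$ components of $j$ are $\sqrt{c\eta}\,\nabla\log q$. By
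\eqref{eq:lsi},
\[
\tfrac12\langle\|j\|^2\rangle\ge\nu\tau\int\frac{\|\nabla q\|^2}{q}
\ge\nu\big(F-\langle V\rangle\big).
\]
Using \eqref{eq:lbound}, we arrive at
\begin{equation}\label{eq:dF}
\dot F\le-\nu F+2n(2\kappa+\lambda)+2\langle\|w\|^2\rangle
+2nL\langle\|w\|\rangle+\big\langle(3+2\|w\|)\,\omega_k\big\rangle .
\end{equation}
The density of $\mathbb Q$ is bounded uniformly in $k$. By \eqref{eq:err},
\eqref{eq:KL} and the Cauchy--Schwarz inequality, the time integral of the
last term is $o(1)$.

At time zero, \eqref{eq:sandwich} gives $V\le\|y-a(0)\|^2/s_0$, whereas
\[
-2H(q_0)=2\mathcal D_0-n\log(2\pi s_0)-\langle\|y-a(0)\|^2\rangle/s_0 .
\]
Therefore
\[
F(0)\le2\mathcal D_0+2n+n\log\frac{1-\eps}{\eps}
\le2\mathcal D_0+\frac n\eps
\le2\mathcal D_0+\frac{2n(2\kappa+\lambda)}{\nu}.
\]
Integrate \eqref{eq:dF} against $e^{-\nu(T-t)}$. By \eqref{eq:KL}, the term
$2\langle\|w\|^2\rangle$ contributes at most $4(\mathcal D-\mathcal D_0)$. By
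the Cauchy--Schwarz inequality, the term $2nL\langle\|w\|\rangle$ contributes
at most
\[
2nL\sqrt{u/\nu}\le\frac n2+\frac{nuL^2}{\eps\lambda}.
\]
It follows that
\begin{equation}\label{eq:FT}
F(T)\le4\mathcal D+\frac{3n\kappa}{\eps\lambda}+\frac n\eps+\frac n2+o(1).
\end{equation}

\emph{Step 4: eliminating the entropy.}
Apply \eqref{eq:gibbs} with $U=\|y-x(T)\|^2/(2s)$ and
$s=c/(4\lambda\beta\eps^2)$. This gives $2H(q_T)\le R^2/s+n\log(2\pi s)$.
Note that $s/\tau(T)=\eps^{-3}$ and $3\log(1/\eps)-2\le1/\eps$. At time $T$,
\eqref{eq:FT} then yields
$\langle V\rangle\le4\mathcal D+3N_u/\eps+R^2/s+o(1)$, that is,
\[
(1-\eps)\big\langle([r-\gamma/\lambda]^+)^2\big\rangle\le
\frac{c\mathcal D}{\lambda}+\frac{3cN_u}{4\eps\lambda}+\eps^2\beta R^2+o(1).
\]
By \eqref{eq:sandwich}, $r(y,T)^2\ge\beta\|y-x(T)\|^2/(1+\eps^2)$.
Minkowski's inequality gives
\[
\sqrt{\frac{1-\eps}{1+\eps^2}}\,\sqrt\beta\,R\le\frac\gamma\lambda
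+\sqrt{\frac{c\mathcal D}\lambda}+\sqrt{\frac{3cN_u}{4\eps\lambda}}
+\eps\sqrt\beta\,R+o(1).
\]
The first square root is at least $1-\eps$, which proves \eqref{eq:claim}.

\emph{Step 5: conclusion.}
Take $G=1$, $u=1$ and $\eps=1/4$. Then \eqref{eq:claim} and \eqref{eq:close}
give \eqref{eq:ms}, since $2\sqrt3+1/(4\sqrt2)<4$.

For general $u$ and $\eps$, let $R_*$ be the value of $R$ giving equality in
\eqref{eq:claim} when $\mathcal D=u$. Suppose that the event
$\{\|y(T)-x(T)\|>R_*\}$ had probability greater than $e^{-u}$. Its normalized
indicator would have $\mathcal D<u$ and $R>R_*$, contradicting
\eqref{eq:claim}. So this event has probability at most $e^{-u}$. By
\eqref{eq:close} and Markov's inequality, outside another event of
probability at most $e^{-u}$,
\[
\sqrt\beta\,\|\Delta(T)\|\le
\sqrt e\,\eps\Big(\sqrt{cu/\lambda}+\sqrt{cn/(2\lambda)}\Big).
\]
Adding the two bounds proves \eqref{eq:tail}, because
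$(1-2\eps)^{-1}+\sqrt e\,\eps\le1+6\eps$.

Finally, the noise-free trajectories starting from $\xi,\xi'$ satisfy
$\sqrt\beta\|x(T)-x'(T)\|\le e^{-\lambda T}d_{\M(0)}(\xi,\xi')$. Hence
\eqref{eq:two} follows from \eqref{eq:ms} and Minkowski's inequality. $\Box$

\medskip
When $\M$ is unbounded, Theorem~\ref{th:main} does not control the Riemannian
distance. The next theorem controls its time average, in terms of the rate of
volume contraction. By \eqref{eq:lbound}, one may always take
$\Lambda=n(K+L^2/2)$ in it.

\begin{theorem}\label{th:riem}
Under the hypotheses of Theorem~\ref{th:main}, let $\Lambda\ge0$ be an upper
bound on $\ell$. For Lebesgue-almost every initial state $a(0)$, and every
noise-free trajectory $x$,
\begin{equation}\label{eq:avg}
\limsup_{T\to\infty}
\Big(\frac1T\int_0^T\E\,d^2_{\M(t)}(a(t),x(t))\,dt\Big)^{1/2}
\le\frac{\gamma+\sqrt{c\Lambda/2}}{\lambda}.
\end{equation}
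For two noisy trajectories starting from such states, the same holds with
twice the right-hand side.
\end{theorem}

\paragraph*{Proof}
Noise-free trajectories approach each other exponentially in $d_{\M(t)}$, so
we may fix $x$. For an initial state $z$, define
\[
\Phi_T(z)=\frac{2\lambda^2}{c}\int_0^T
\E\Big[\big([d_{\M(t)}(a(t),x(t))-\gamma/\lambda]^+\big)^2\ \Big|\ a(0)=z\Big]dt .
\]
Let $\xi$ be uniformly distributed on a bounded set $S$ of measure $|S|>0$.
We first prove that
\begin{equation}\label{eq:finite}
\E\,\Phi_T(\xi)\le\Lambda T+\frac{2\lambda}{c}\,\E\,d^2_{\M(0)}(\xi,x(0))
+\log\frac{Z}{|S|},
\end{equation}
where
$Z=\int\exp\big(-\frac{2\lambda}{c}([\sqrt{\beta/2}\,\|y\|-\gamma/\lambda]^+)^2\big)dy$
is finite and does not depend on $T$.

In Proposition~\ref{pr:metric}, take $\eps=1/2$ and
$\eta(t)=\eta_0e^{2(K+\lambda)t}$, with $\eta_0$ so small that
$\eta(T)\le1/\beta$. Then $\nu=\lambda$, and $\M_\eta\succeq(\beta/2)\I$ on
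$[0,T]$. Start \eqref{eq:aux} from $y(0)=\xi+\eta_0\zeta$, where $\zeta$ is
an independent standard Gaussian vector. Proposition~\ref{pr:entropy},
applied to $y^k$ with $w=0$, gives
\[
\frac{d}{dt}\big(\langle V\rangle-H(q_t)\big)\le
-\lambda\langle V\rangle+\Lambda+2\langle\omega_k\rangle .
\]
At time $T$, \eqref{eq:gibbs} gives $\langle V\rangle-H(q_T)\ge-\log Z$. At
time zero, $H(q_0)\ge\log|S|$, because convolution increases entropy.
Integrating and letting $k\to\infty$, we find
\[
\lambda\int_0^T\E\,V(y(t),t)\,dt\le\Lambda T+\E\,V(y(0),0)+\log\frac Z{|S|}.
\]

Now let $\eta_0\to0$. On the right-hand side,
$r(y(0),0)\le d_{\M(0)}(\xi,x(0))+\sqrt{\eta_0}\,\|\zeta\|$. On the left-hand
side, $y(t)$ converges in $L^2$ to the solution $a(t)$ starting from $\xi$.
Moreover, $r(\cdot,t)\to d_{\M(t)}(\cdot,x(t))$ locally uniformly. Indeed,
the bounds $(\beta/2)\I\preceq\M_\eta\preceq\M$ confine the relevant curves
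to a fixed compact set, on which $\M_\eta\to\M$ uniformly. Fatou's lemma
yields \eqref{eq:finite}.

Fix a ball, and let $S_T$ be the set of its points at which
$\Phi_T>\Lambda T+\sqrt T$. If $|S_T|>0$, then \eqref{eq:finite} with $S=S_T$
gives $|S_T|\le\mathrm{const}\,e^{-\sqrt T}$, with a constant independent of
$T$. By the Borel--Cantelli lemma, almost every point of the ball belongs to
$S_T$ for only finitely many integers $T$. As $\Phi_T$ is nondecreasing in
$T$, it follows that $\limsup\Phi_T/T\le\Lambda$ almost everywhere.
Minkowski's inequality gives both assertions. $\Box$

\paragraph*{Remark 3.1 [When (H3) holds]}
For additive noise and $b=f$, one has $\gamma=L=0$, and \eqref{eq:two}
becomes \eqref{eq:intro}. For the Stratonovich equation
$da=f\,dt+\sigma\circ dW$, one has $b=f+g$ and again $\gamma=0$; the
regularity and Lipschitz conditions then apply to $f+g$ as well. For an It\^o
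equation with $b=f$, one needs $\|g\|_\M\le\gamma$. This is automatic in two
common cases. If $\sigma=\mathrm{diag}(s_i(a_i,t))$, then
$g=\frac12\sigma\delta$ with $\|\delta\|\le\sqrt nL$, so
$\gamma=\frac12L\sqrt{nc}$ works for any $\M$. If $\M\preceq\bar m\I$, then
$\|g\|\le\frac12\sqrt nL\|\sigma\|_F$ and $\|\sigma\|_F^2\le nc/\beta$, so
$\gamma=\frac12nL\sqrt{c\bar m/\beta}$ works. Example~1 shows that (H3)
cannot be omitted in general.

\paragraph*{Remark 3.2 [Comparison with earlier bounds]}
In our notation, Theorem~1 of~\cite{TCS21} assumes that
$\beta\I\preceq\M\preceq\bar m\I$, that $\|\sigma\|_F\le s$, and that the
first state derivatives of $\M$ are $L_m$-Lipschitz. It also assumes, for
some $\alpha,\epsilon>0$,
\[
\dot\M+\M\J+\J^\top\M+L_ms^2(1+2\epsilon)\I\preceq-2\alpha\M .
\]
It yields the rate $\alpha$ and the asymptotic mean square bound
$s^2(1+2/\epsilon)\bar m/(\alpha\beta)$. Theorem~\ref{th:main} keeps the rate
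$\lambda$ for every $s$ and does not involve $L_m$. For additive, diagonal or
Stratonovich noise it does not involve $\bar m$ either. On the other hand,
the earlier bounds have no factor $K/\lambda$, and can be smaller when the
metric is constant or varies slowly. The next remark shows that this factor
is unavoidable for general metrics.

\paragraph*{Remark 3.3 [Optimality]}
Fix $n\ge3$, $K\ge\lambda>0$ and $c,\beta>0$. Consider all systems with
additive noise and $b=f$ that satisfy the hypotheses with these constants.
For independent trajectories starting from the same point,
\begin{equation}\label{eq:opt}
c_*\,\frac{ncK}{\beta\lambda^2}\le
\sup_{\text{systems}}\ \sup_T\ \E\|a(T)-a'(T)\|^2
\le128\,\frac{ncK}{\beta\lambda^2},
\end{equation}
where $c_*>0$ is universal. The upper bound follows from \eqref{eq:intro},
and the lower bound is proved in Example~2.

Two further constants are exact. Take $da=-\lambda a\,dt+\sqrt c\,dW$ and
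$\M=\I$. Then $\Lambda=n\lambda$ and $\gamma=0$, and \eqref{eq:avg} is an
equality. The stationary $(1-2e^{-u})$-quantile of $\|a\|$ is asymptotic to
$\sqrt{cu/\lambda}$ as $u\to\infty$. For additive noise $N_u$ does not depend
on $u$, so \eqref{eq:tail} with $\eps=u^{-1/3}$ has the same asymptotic
behavior.

\medskip
In the examples, $b=f$, all trajectories start from the origin, and the
letters $x,y,z,\zeta$ denote coordinates. Metrics are written as quadratic
forms in the spatial differentials.

\paragraph*{Example 1 [Divergence without (H3)]}
Choose a smooth function $\theta(t)\ge0$ with $|\dot\theta|\le2$, such that
for every integer $k\ge1$ one has $\dot\theta=-2$ on some interval
$[t_k,t_k+k]$ with $t_k\ge2$. Put $y=x_2-\tanh x_1$, and consider
\[
dx_1=-x_1\,dt+dW,\qquad
dx_2=-\big((1+\dot\theta)y+x_1\sech^2x_1\big)dt+\sech^2x_1\,dW .
\]
The coefficients are smooth and Lipschitz, and have linear growth, uniformly
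in time. Without noise, $x_1$ and $e^\theta y$ both decay like $e^{-t}$.
Hence the metric $\M=dx_1^2+e^{2\theta}dy^2$ satisfies (H1) with $\lambda=1$
and $\beta=1/3$. Also $\sigma^\top\M\sigma=1$. Thus \eqref{eq:PS} would give
$\E\|a(T)-a'(T)\|^2\le3$.

Let $\varphi=\tanh\cdot\sech^2$. It\^o's formula gives
\[
y(T)=\int_0^Te^{-(T-t)+\theta(t)-\theta(T)}\varphi(x_1(t))\,dt .
\]
The Gaussian process $x_1$ has nonnegative covariances, and $\varphi(x)$ has
the sign of $x$. By Gaussian regression, $\E[\varphi(x_1(t))x_1(t_k)]$ is
nonnegative for all $t$. For $t\in[t_k-1,t_k]$ it equals
$e^{-(t_k-t)}\E[x_1(t)\varphi(x_1(t))]$, which is bounded below by a positive
constant. On that interval, with $T=t_k+k$, the exponent in the integral is
at least $k-3$. So $\E[y(T)x_1(t_k)]\ge\mathrm{const}\,e^k$, and
$\E\,y(T)^2\ge\mathrm{const}\,e^{2k}$. Since $\E\,y(T)=0$ and $\tanh$ is
bounded, independent trajectories satisfy
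$\sup_T\E\|a(T)-a'(T)\|^2=\infty$.

\paragraph*{Example 2 [The factor $nK/\lambda$ is necessary]}
We construct a system in which a slow variable accumulates the rectified
fluctuations of a fast one. Let $m\ge1$ and $0<\lambda\le1/2$. Let $\A$ be
the $m\times m$ matrix with $-1$ on the diagonal, $1/2$ on the subdiagonal,
and zeros elsewhere. Consider
\[
dx=\A x\,dt+e_1\,dW_1,\qquad dy=-\lambda y\,dt+dW_2,
\]
with $W_1,W_2$ independent. The pair $(\A,e_1)$ is controllable, so the
stationary covariance $\Gamma$ of $x$ is invertible. From
$\A\Gamma+\Gamma\A^\top+e_1e_1^\top=0$ we get
$e_1^\top\Gamma^{-1}e_1=-2\tr\A=2m$.

The linear form $l(x)=e_1^\top\Gamma^{-1}x/(2m)$ thus has $\partial_1l=1$ and
stationary variance $1/(2m)$. For $h_0=-\cos(\sqrt m\,l)/(2\sqrt m)$, the
stationary mean of $\partial_1^2h_0$ is $e^{-1/4}\sqrt m/2>\sqrt m/3$.
Multiplying $h_0$ by a wide cutoff gives a smooth compactly supported $h$
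with $|h|\le1$ and $|\partial_1h|\le1$, for which the stationary mean of
$\partial_1^2h$ is at least $\sqrt m/3$.

Let $s(y)=\tanh(\sqrt\lambda\,y)$. Choose smooth functions $\chi(t)$ and
$\theta(t)$ as follows. On $[0,T_0]$, $\chi=1$ and $\theta=\theta_0<1$. On
$[T_0,T_0+1]$, $\chi$ decreases to $0$ with $|\dot\chi|\le2$, and it stays
zero afterwards. Only then does $\theta$ increase to $1$, with
$\dot\theta\le\theta$. It equals $1$ from time $T=T_0+t_m$ on, where
$t_m=2+\log(1/\theta_0)$. Add the coordinate
\[
\dot z=(\dot\theta/\theta-\lambda)z
-\theta\big[(\dot\chi+\lambda\chi)hs+\chi s\,\nabla h\cdot\A x
-\lambda\chi h\,ys'\big],
\]
and set
\[
\zeta=z/\theta+\chi hs,\qquad \M=\|dx\|^2+dy^2+d\zeta^2 .
\]
Without noise, $\dot\zeta=-\lambda\zeta$. The symmetric part of $\A$ is at
most $-\I/2$, so the system contracts in $\M$ with rate $\lambda$. The noise
is additive, and $\tr(\sigma^\top\M\sigma)\le4$.

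The gradients of $hs$ and of the bracket are bounded in terms of $m$ alone,
and $\chi$ and the bracket vanish when $\theta\ne\theta_0$. So we can choose
$\theta_0$, depending only on $m$, such that $K=2$ is a Lipschitz constant
and $\theta\chi\|\nabla(hs)\|\le1$. The identity
$dz=\theta\,d\zeta-\theta\chi\,d(hs)$ then gives $\M\succeq\I/3$.

By It\^o's formula and the independence of $x$ and $y$,
\[
\frac d{dt}\E[\zeta y]=-2\lambda\E[\zeta y]+\chi\psi,\qquad
\psi(t)=\tfrac12\E[\partial_1^2h]\,\E[ys]+\E[h]\,\E[s'+ys''/2].
\]
Let $c_0=\E[U\tanh U]>0$, where $U\sim\mathcal N(0,1/2)$. Then
$\E[ys]\to c_0/\sqrt\lambda$ as $t\to\infty$, while
$|s'+ys''/2|\le\sqrt\lambda$. If $\lambda<c_0/24$, it follows that
$\liminf\psi>c_0\sqrt m/(8\sqrt\lambda)$. The function $\psi$ does not depend
on $T_0$. For $T_0$ large, therefore, $\psi\ge0$ on $[T_0,\infty)$ and
$\E[\zeta y](T_0)\ge c_0\sqrt m/(16\lambda^{3/2})$.

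Suppose also that $\lambda t_m\le1$. At time $T$ we have $\zeta=z$ and
$\E y^2\le1/(2\lambda)$. Moreover $\E z=0$, by the symmetry
$(y,z)\mapsto(-y,-z)$. For independent trajectories,
\[
\E\|a(T)-a'(T)\|^2\ge2\,\E z(T)^2\ge4\lambda\big(\E[\zeta y](T)\big)^2
\ge\frac{c_0^2}{64e^4}\,\frac{m}{\lambda^2}.
\]
For small $\lambda$ this contradicts \eqref{eq:PS}, which would give
$12/\lambda$. Here $n=m+2$, while the trace is at most $4$. So the factor $n$
in \eqref{eq:intro} cannot be removed even if $c$ is replaced by the trace
bound $C$.

To obtain \eqref{eq:opt}, take $m=1$, for which the conditions on $\lambda$
are universal. Form the product of $\lfloor n/3\rfloor$ independent copies,
and let any remaining coordinates decay at rate $\lambda$. Rescaling time,
space and the metric gives the lower bound whenever $K/\lambda$ exceeds a
universal constant. For smaller $K/\lambda$, use
$da=-\lambda a\,dt+\sqrt{c/\beta}\,dW$ with $\M=\beta\I$, whose mean square
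distance tends to $nc/(\beta\lambda)$.

\paragraph*{Example 3 [The time average is necessary]}
Let $k\ge1$. Take a smooth function $\theta\le1$ with
$0\le\dot\theta\le\min(1,k\theta)$, equal to $e^{k(t-1)}/(2k)$ on $[0,1]$.
Put $y=x_1-x_2/\theta$ and $h(y)=\sqrt{y^2+1/k}$, and consider
\[
dx_1=-x_1\,dt+dW,\qquad \dot x_2=-x_2+\dot\theta x_1,\qquad
\dot x_3=-x_3+\mu\big((1+\dot\theta/\theta)\,yh'(y)-h(y)\big).
\]
Here $\mu\in(0,1]$ is chosen so small that $K=3$ is a Lipschitz constant. Let
$\zeta=x_3/\mu+h(y)$. Without noise, $\dot y=-(1+\dot\theta/\theta)y$ and
$\dot\zeta=-\zeta$. The metric $\M=dx_1^2+dy^2+d\zeta^2$ therefore satisfies
(H1)--(H3) with $\lambda=1$, $\beta=1/4$, $c=3$ and $\gamma=0$, for every
$k$.

On $[0,1]$, the noisy system obeys $dy=-(k+1)y\,dt+dW$, so that
$\E y^2\le1/(2k)$. Jensen's inequality gives
$\E h''(y)\ge(2/3)^{3/2}\sqrt k$. If $\bar a$ denotes the noise-free
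trajectory, It\^o's formula yields
\[
\E\,d_{\M(1)}(a(1),\bar a(1))\ge\E\,\zeta(a(1))-\zeta(\bar a(1))
=\frac12\int_0^1e^{-(1-t)}\,\E h''(y(t))\,dt\ge\frac{\sqrt k}{6}.
\]
Thus, at a fixed time, the Riemannian distance admits no bound in terms of
$n,K,L,\lambda,\beta,c,\gamma$. The Euclidean distance in the same systems is
bounded independently of $k$ by \eqref{eq:ms}.

\section{Conclusion}\label{sec:concl}

For $C^1$ globally Lipschitz coefficients, contraction in any uniformly
positive definite Riemannian metric withstands noise, provided that the noise
and its It\^o--Stratonovich correction are bounded in that metric. The
Euclidean distance is controlled at every time, and the Riemannian distance
on time average from almost every initial state. For additive noise and
$n\ge3$, the worst mean square distance created by the noise has order
$ncK/(\beta\lambda^2)$, against $nc/(\beta\lambda)$ for state-independent
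metrics. We have not determined the best universal constants in
\eqref{eq:opt}, nor the optimal dependence on $L$ for multiplicative noise.

{\small
\begin{thebibliography}{99}

\bibitem{BBP22} J.~Bedrossian, A.~Blumenthal, and S.~Punshon-Smith.
A regularity method for lower bounds on the Lyapunov exponent for stochastic
differential equations. \emph{Invent. Math.}, 227, 2022.

\bibitem{DCH15} A.~P. Dani, S.-J. Chung, and S.~Hutchinson.
Observer design for stochastic nonlinear systems via contraction-based
incremental stability. \emph{IEEE Trans. Automat. Control}, 60(3):700--714,
2015.

\bibitem{Dav87} E.~B. Davies.
Explicit constants for Gaussian upper bounds on heat kernels.
\emph{Amer. J. Math.}, 109(2):319--333, 1987.

\bibitem{Fol85} H.~F\"ollmer.
An entropy approach to the time reversal of diffusion processes.
In \emph{Stochastic Differential Systems: Filtering and Control}. Springer,
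1985.

\bibitem{Gross75} L.~Gross.
Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem{JLC24} S.~Jafarpour, Z.~Liu, and Y.~Chen.
Probabilistic reachability analysis of stochastic control systems.
arXiv preprint, 2024.

\bibitem{KLS26} S.~Koo, J.~G. Lee, and H.~Shim.
Continuous-time stochastic contraction induced by common white noise.
arXiv:2611.20256, 2026.

\bibitem{LP17} A.~Lanconelli and A.~Pascucci.
Nash estimates and upper bounds for non-homogeneous Kolmogorov equations.
arXiv:1606.06453, 2016.

\bibitem{LMYC26} Z.~Liu, L.~Ma, H.~Yu, and Y.~Chen.
Concentration of stochastic system trajectories with time-varying contraction
conditions. arXiv:2604.01403, 2026.

\bibitem{LS98} W.~Lohmiller and J.-J. Slotine.
On contraction analysis for non-linear systems.
\emph{Automatica}, 34(6):683--696, 1998.

\bibitem{MS17} I.~R. Manchester and J.-J. Slotine.
Control contraction metrics: convex and intrinsic criteria for nonlinear
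feedback design. \emph{IEEE Trans. Automat. Control}, 62(6):3046--3053, 2017.

\bibitem{Nash58} J.~Nash.
Continuity of solutions of parabolic and elliptic equations.
\emph{Amer. J. Math.}, 80:931--954, 1958.

\bibitem{PS13} Q.-C. Pham and J.-J. Slotine.
Stochastic contraction in Riemannian metrics. arXiv:1304.0340, 2013.

\bibitem{PTS09} Q.-C. Pham, N.~Tabareau, and J.-J. Slotine.
A contraction theory approach to stochastic incremental stability.
\emph{IEEE Trans. Automat. Control}, 54(4):816--820, 2009.

\bibitem{Stam59} A.~J. Stam.
Some inequalities satisfied by the quantities of information of Fisher and
Shannon. \emph{Information and Control}, 2:101--112, 1959.

\bibitem{TC21} H.~Tsukamoto and S.-J. Chung.
Robust controller design for stochastic nonlinear systems via convex
optimization. \emph{IEEE Trans. Automat. Control}, 66(10), 2021.

\bibitem{TCS21} H.~Tsukamoto, S.-J. Chung, and J.-J. Slotine.
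Neural stochastic contraction metrics for learning-based control and
estimation. \emph{IEEE Control Systems Letters}, 5(5), 2021.
arXiv:2011.03168.

\bibitem{Wu26} D.~Wu.
Wasserstein contraction of stochastic systems on manifolds: a differential
approach. arXiv:2610.03264, 2026.

\end{thebibliography}
}

\end{document}
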